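# Robust Optimization with Independent Factors: Approximation Schemes and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

We study how accurately a worst-case convex piecewise affine cost can be computed when the uncertain factors are independent and their marginal distributions are ambiguous. Accuracy is measured by the factor by which the uncertainty must be enlarged about its mean. For every fixed closed convex ambiguity set with known mean and bounded support, and every positive risk tolerance under constant absolute risk aversion (CARA), we determine the polynomial-time threshold for this factor, assuming NP ⊄ BPP. For mean zero, variance at most $\sigma^2\le 1$ and support $[-1,1]$, it equals $\sqrt{1+\ln(1/\sigma)}$. We also find the threshold for worst-case multi-period exponential utility with affine consumption, which answers a question of Chen and Sim for these ambiguity sets. Finally, we treat expected costs with $m$ pieces when only means and variance bounds are known. We give a randomized polynomial-time algorithm with factor $O(\sqrt{\log\log m})$ and a randomized quasi-polynomial-time approximation scheme. Under the randomized exponential time hypothesis, no constant factor is attainable in polynomial time.

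*Key words*: distributionally robust optimization, independence, constant absolute risk aversion, convex order, hardness of approximation

## 1. Introduction

Many models in operations research assume that the underlying factors are independent, although little is known about each of them beyond a mean, a variance and perhaps a range. Chen and Sim (2023) build robust CARA optimization on this assumption. They evaluate affine payoffs exactly and derive conservative bounds for piecewise affine payoffs, with no general guarantee on the loss. For multi-period consumption, they leave open whether the worst-case expected utility can be evaluated tractably even when consumption is affine, and they take a separate worst case in each period instead. This raises a basic question: how much conservativeness must any efficient method incur?

Ambiguity causes no difficulty when one marginal is worst for all convex costs, as happens under mean, range and mean absolute deviation information (Ben-Tal and Hochman 1972, Postek et al. 2018). Under variance information, the worst marginal depends on the cost (Scarf 1958), and the marginals must be chosen jointly in a nonconvex problem. Relaxing independence to zero correlation gives semidefinite formulations (Bertsimas et al. 2010, Delage and Ye 2010), but Example 2 shows that this can lose a polynomial factor. Chen et al. (2019) retain more of the independence through exponential moment constraints.

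Another approach replaces each ambiguity set by its least upper bound in the convex order (Kertz and Rösler 1992). Khribch and Chérief-Abdellatif (2026) develop such bounds under tail constraints, and van Handel (2025) compares subgaussian vectors with an enlarged Gaussian vector. These comparisons do not determine what an algorithm could gain by inspecting the cost function. To our knowledge, no sharp approximation threshold is known for independent ambiguous marginals, and no approximation scheme is known for general piecewise affine costs under mean-variance information.

### Summary of contributions

(i) We attach a one-dimensional index to every closed convex ambiguity set with known mean and bounded support. Unless NP ⊆ BPP, this index is the exact polynomial-time threshold for piecewise affine costs at every positive risk tolerance. We compute it in closed form for mean-variance-support sets.

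(ii) For the same ambiguity sets, we settle the multi-period question of Chen and Sim. Either their period-by-period criterion is exact for affine consumption, or the joint criterion is NP-hard to evaluate. In both cases their criterion attains the best possible factor, unless P = NP.

(iii) For expected piecewise affine costs under means and variance bounds alone, we attain the factor $O(\sqrt{\log\log m})$ in randomized polynomial time, whatever the number of factors. We attain any fixed relative accuracy in randomized quasi-polynomial time.

(iv) We show that the problem in (iii) has no polynomial-time constant-factor approximation under the randomized exponential time hypothesis.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm. Input data are rational, and $N$ is their encoding length. The *hinge* at $s$ is $e_s(x)=(x-s)^+$ for $s\ge0$ and $e_s(x)=(s-x)^+$ for $s<0$. We work with costs; payoffs are obtained by a change of sign. Proofs are in Appendix A.

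## 2. Robust CARA optimization with ambiguous marginals

The factors $z_1,\dots,z_n$ are independent. Each has its own unknown distribution in a set $\mathcal F$, and $\mathcal F^n$ denotes the resulting set of product distributions.

**Assumption 1.** *The set $\mathcal F\ne\{\delta_0\}$ is a fixed, nonempty, weakly closed and convex set of mean-zero distributions on a bounded interval.*

The CARA certainty equivalent of a cost $v$ is $\mathbb C^\kappa_{\mathbb P}[v]=\kappa\ln\mathbb E_{\mathbb P}e^{v/\kappa}$ for $0<\kappa<\infty$, and $\mathbb C^\infty_{\mathbb P}[v]=\mathbb E_{\mathbb P}v$. For $D\ge1$, let

$$V_D(f)=\sup_{\mathbb P\in\mathcal F^n}\mathbb C^\kappa_{\mathbb P}[f(Dz)].$$

We wish to compute $V_1(f)$. For convex $f$, the value $V_D(f)$ is nondecreasing in $D$. A number in $[V_1(f),V_D(f)]$ is a safe bound that is no more pessimistic than enlarging all deviations from the mean by the factor $D$.

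### Dilation indices

**Definition 1.** For a class $\mathcal G$ of functions on $\mathbb R$, let

$$D_{\mathcal G}=\min\Big\{D\ge1:\ \exists\,\mathbb P\in\mathcal F\ \ \forall g\in\mathcal G,\quad \mathbb E_{\mathbb P}\,g(Dz)\ge\sup_{\mathbb Q\in\mathcal F}\mathbb E_{\mathbb Q}\,g(z)\Big\}.$$

We write $D_{\rm cx}$ when $\mathcal G$ consists of the hinges, and $D_{\exp}$ when it consists of the functions $e^{\lambda x}$, $\lambda\in\mathbb R$.

The following is a routine consequence of the theory of convex order.

**Proposition 1.** *Under Assumption 1, both minima exist and $D_{\exp}\le D_{\rm cx}<\infty$. For each $D>D_{\rm cx}$, there is a distribution $\mathbb P^\circ$ with finitely many rational atoms and weights such that*

$$V_1(f)\le \mathbb C^\kappa_{(\mathbb P^\circ)^n}[f(z)]\le V_D(f)$$

*for all $n$, all $\kappa\in(0,\infty]$ and all convex $f:\mathbb R^n\to\mathbb R$.*

**Proposition 2.** *Let $\mathcal F$ consist of the mean-zero distributions on $[-a,b]$ with variance at most $v$, where $a,b>0$ and $0<v\le ab$. Then*

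$$D_{\rm cx}=\sqrt{1+\tfrac12\ln(ab/v)}.$$

### Costs with convex piecewise affine perturbations

We now consider

$$f(z)=\max_{i\in[m]}\{\alpha_i+\beta_i^\top z\},\qquad W=\max_{i\in[m]}\|\beta_i\|_1. \tag{1}$$

This is the cost form of model (13) of Chen and Sim (2023) at a fixed decision. The distribution in Proposition 1 is chosen without looking at $f$. Our first theorem shows that no efficient use of $f$ improves on its guarantee.

**Theorem 1.** *Under Assumption 1, consider the task of returning, with probability at least $2/3$, a number in*

$$[\,V_1(f)-\delta W,\ V_D(f)+\delta W\,]$$

*for a cost of the form (1).*

1. *If $D>D_{\rm cx}$, this can be done in time polynomial in $N$ and $1/\delta$, with $\kappa\in(0,\infty]$ part of the input.*
2. *If $1\le D<D_{\rm cx}$, then for each fixed $\kappa\in(0,\infty]$ there is a constant $\delta>0$ for which it cannot be done in polynomial time, unless NP ⊆ BPP.*

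**Remark 1.** For the mean-variance set in Table 1 of Chen and Sim (2023) with mean zero, the threshold is $\sqrt{1+\ln(1/\sigma)}$, which is about $1.82$ at $\sigma=0.1$. The lower bound also applies to their two-stage model, which contains (1).

The reduction lets a satisfying assignment tell each factor which marginal to use. When there is no such assignment, a marginal must serve an average of several hinges. This resembles the symmetry gap of Vondrák (2013), and we implement it with a long code (Bellare et al. 1998) and an agreement argument in the style of Feige (1998).

The main obstacle is that (1) is a maximum. Nature could satisfy a few local tests and always select those. We therefore arrange the tests in a tree, where the affine piece selected at one node determines the next tests. The tests are drawn at random, as in the disperser argument of Zuckerman (1996), so nature can favor only a few nodes. Reaching one of them commits it to a short list of affine pieces, and these earn almost nothing because the factors have mean zero.

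## 3. Multi-period consumption model

Let $\ell_t(z)$, $t\in[T]$, be affine functions representing negative consumption. Let $\theta_t\ge0$ be weights that sum to one, and let $0<\kappa<\infty$. The joint criterion and the period-by-period criterion are

$$J_D=\kappa\ln\sup_{\mathbb P\in\mathcal F^n}\sum_{t}\theta_t\,\mathbb E_{\mathbb P}e^{\ell_t(Dz)/\kappa},\qquad
\bar J=\kappa\ln\sum_t\theta_t\sup_{\mathbb P\in\mathcal F^n}\mathbb E_{\mathbb P}e^{\ell_t(z)/\kappa}.$$

Chen and Sim (2023, Section 4) leave the tractability of $J_1$ open and adopt $\bar J$, which reduces to one-dimensional problems.

**Theorem 2.** *Under Assumption 1, $J_1\le\bar J\le J_{D_{\exp}}$. If $1\le D<D_{\exp}$, then for every constant $c>0$ it is NP-hard to compute a number in $[J_1-c\kappa,\ J_D+c\kappa]$.*

Thus $\bar J=J_1$ when $D_{\exp}=1$, and $J_1$ is NP-hard to evaluate otherwise.

**Example 1.** Take mean zero, support $[-1,1]$ and variance at most $\sigma^2\in(0,1)$. By symmetry, the distribution in Definition 1 may be taken symmetric. The extremal moment generating functions in Table 1 of Chen and Sim (2023) then show that $D_{\exp}$ is the least $D$ with

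$$\frac{e^{-\sigma^2\lambda}+\sigma^2e^{\lambda}}{1+\sigma^2}\le1+\sigma^2(\cosh(D\lambda)-1)\qquad\forall\lambda>0.$$

The cubic terms give $D_{\exp}>1$. The left side is at most $1+\sigma^2(e^\lambda-1-\lambda)$, and

$$e^\lambda-1-\lambda\le2(\cosh\lambda-1)\le\cosh(\sqrt2\lambda)-1.$$

Hence $D_{\exp}\le\sqrt2$. The joint criterion is NP-hard for this set, while the period-by-period criterion loses a factor of at most $\sqrt2$ over any horizon.

## 4. Factors with known means and variances

We now drop the support information. After standardization, $\mathcal F=\mathcal F_{\rm mv}$ is the set of all mean-zero distributions on $\mathbb R$ with variance at most one. Exponential moments are unbounded on this set, so **we take $\kappa=\infty$ throughout this section**. Risk aversion can still be expressed by an increasing convex piecewise linear disutility, whose composition with (1) has the same form.

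**Example 2.** Let $h_1,\dots,h_n$ be an orthonormal basis with entries $\pm n^{-1/2}$, and let $f(z)=\max_i|h_i^\top z|$. A uniformly random choice among the vectors $\pm\sqrt n\,h_i$ has uncorrelated standardized components and cost $\sqrt n$. For independent factors, inequality (6) below gives $V_D(f)=O(D\sqrt{\log n})$. Relaxing independence to zero correlation therefore loses a factor of order at least $\sqrt{n/\log n}$.

Independence can be exploited with a much smaller loss.

**Theorem 3.** *For $\mathcal F_{\rm mv}$ and costs (1), a randomized polynomial-time algorithm returns, with probability at least $2/3$, a number in $[V_1(f),V_D(f)]$, where $D=O(\sqrt{\log\log m})$ with an absolute implied constant.*

With more time, no enlargement is needed. Let $\pi(f)=V_1(f)-f(0)\ge0$ be the premium paid for uncertainty.

**Theorem 4.** *For $\mathcal F_{\rm mv}$, costs (1) and $\varepsilon\in(0,1/2)$, a randomized algorithm with running time $\exp((\varepsilon^{-1}\log N)^{O(1)})$ returns a number $v$ and a finitely supported $\mathbb P\in\mathcal F_{\rm mv}^n$. With probability at least $1-\varepsilon$,*

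$$|v-V_1(f)|\le\varepsilon\pi(f),\qquad \mathbb E_{\mathbb P}f(z)\ge V_1(f)-\varepsilon\pi(f).$$

Both algorithms rest on one observation. Nature can concentrate the variance of all factors in a single rare jump, and so the premium controls the total variance of the factors, each measured in a weighted maximum norm (Lemma 4). This makes the problem amenable to exhaustive sampling as used for dense graphs (Goldreich et al. 1998). We combine that method with the Lindeberg replacement argument for smoothed maxima (see Chernozhukov et al. 2013) and Maurey's sparsification (Pisier 1981).

The scheme extends to the choice of a decision.

**Corollary 1.** *Let the coefficients in (1) be affine in $x\in\mathcal X$, where $\mathcal X$ is compact and convex, has Euclidean diameter $d$, and admits efficient projection. Suppose $f(x,0)\ge0$ on $\mathcal X$. Let $G^2$ bound the mean squared Euclidean norm of subgradients in $x$, uniformly over $\mathcal X$ and $\mathcal F_{\rm mv}^n$. Then $\lceil(dG/\delta)^2\rceil$ calls to Theorem 4 with parameter $\varepsilon/2$ yield a random $\bar x\in\mathcal X$ with*

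$$(1-\varepsilon)\,\mathbb E\,V_1(f(\bar x,\cdot))\le\min_{x\in\mathcal X}V_1(f(x,\cdot))+\delta.$$

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3SAT with $N_0$ clauses in time $2^{o(N_0)}$ (see Impagliazzo et al. 2001).

**Theorem 5.** *Assume this hypothesis. For $\mathcal F_{\rm mv}$, costs (1) and any constant $D$, no randomized polynomial-time algorithm returns a number in $[V_1(f),V_D(f)]$ with probability at least $2/3$. Nor can such an algorithm approximate $\pi(f)$ within a constant ratio.*

**Remark 2.** Free games show a similar quasi-polynomial complexity (Aaronson et al. 2014). Theorems 1 and 4 together show that support information can make the problem harder, since it removes the rare jumps used in Lemma 4. We do not determine the growth of the best polynomial-time factor between the bounds of Theorems 3 and 5. The exponents in Theorem 4 are large, and we make no claim about its practical speed.

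## Appendix A: Proofs of results

For a convex function $q$ and a mean-zero variable $z$, we use

$$\mathbb Eq(z)-q(0)=\int\mathbb Ee_s(z)\,q''(ds),\qquad \int e_s(x)\,ds=x^2/2. \tag{2}$$

In particular, for mean-zero variables, domination on hinges implies domination on all convex functions.

**Proof of Proposition 1.** For a nondegenerate $\mathbb P\in\mathcal F$, we have $\mathbb Ee_s(Dz)\to\infty$ as $D\to\infty$, uniformly for bounded $s$. Hence some $D$ is feasible for the hinges, and by (2) it is feasible for the exponentials. Compactness of $\mathcal F$ gives attainment.

Let $z^*$ attain $D_0=D_{\rm cx}$, and let $I$ be the convex hull of its support. Zero is interior to $I$. For $0<c<c'$, we have $\mathbb Ee_s(cz^*)<\mathbb Ee_s(c'z^*)$ whenever $s$ is interior to $c'I$.

Fix $D_0<D_1<D_2<D$. Choose a mean-zero $z^\circ$ with finitely many rational atoms and weights, supported in $D_2I$ and close to $D_1z^*$ in Wasserstein distance. If it is close enough, continuity and compactness give

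$$\mathbb Ee_s(D_0z^*)\le\mathbb Ee_s(z^\circ)\ \text{ on }D_0I,\qquad \mathbb Ee_s(z^\circ)\le\mathbb Ee_s(Dz^*)\ \text{ on }D_2I.$$

Outside these intervals the left sides vanish. Now apply (2) to one coordinate at a time of the convex function $e^{f/\kappa}$, or of $f$ if $\kappa=\infty$. □

**Proof of Proposition 2.** Rescale so that $v=1$. The classical bound (Scarf 1958, Jansen et al. 1986) is

$$\sup_{\mathcal F}\mathbb E(z-s)^+=\begin{cases}-s+(a+s)/(1+a^2),&-a\le s\le-\sinh\ln a,\\ (\sqrt{1+s^2}-s)/2,&-\sinh\ln a\le s\le\sinh\ln b,\\ (b-s)/(1+b^2),&\sinh\ln b\le s\le b.\end{cases}$$

Differentiating twice shows that this equals $\mathbb E(\hat z-s)^+$ for a mean-zero variable $\hat z$. It has masses $1/(1+a^2)$ at $-a$ and $1/(1+b^2)$ at $b$, and density $\frac12(1+s^2)^{-3/2}$ on the middle interval. Substituting $s=\sinh u$,

$$\mathbb E\hat z^2=\frac{a^2}{1+a^2}+\frac{b^2}{1+b^2}+\frac12\int_{-\ln a}^{\ln b}\tanh^2u\,du=1+\tfrac12\ln(ab).$$

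By (2), every feasible $D$ satisfies $D^2\ge\mathbb E\hat z^2$. Conversely, the distribution of $\hat z/\sqrt{\mathbb E\hat z^2}$ lies in $\mathcal F$. □

### The lower bound construction

A *$D$-certificate* is a list of nonnegative functions $g_1,\dots,g_K$, with $K\ge2$, and a number $\Delta\in(0,1)$ such that

$$\max_{\mathbb P\in\mathcal F}\mathbb Eg_k(z)\ge1\quad\forall k,\qquad \frac1K\sum_k\mathbb E_{\mathbb P}\,g_k(Dz)\le1-\Delta\quad\forall\mathbb P\in\mathcal F. \tag{3}$$

**Lemma 1.** *Under Assumption 1, if $1\le D<D_{\rm cx}$, there is a $D$-certificate of positive multiples of hinges. If $1\le D<D_{\exp}$, there is one of functions $e^{\alpha+\lambda x}$. The parameters can be taken rational, and $K$ a power of two.*

*Proof.* For each $\mathbb P\in\mathcal F$, some $g$ of the stated kind has $\mathbb E_{\mathbb P}g(Dz)<1=\max_{\mathcal F}\mathbb Eg(z)$. By compactness, finitely many such functions serve all $\mathbb P$. The minimax theorem gives a convex combination $\bar g$ of them with $\max_{\mathcal F}\mathbb E\bar g(Dz)<1$. This strict inequality allows us to scale the functions up slightly, make their parameters rational, and make the weights dyadic. Repeat each function in proportion to its weight. □

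**Lemma 2.** *Let $z_1,\dots,z_\nu$ be independent with $\mathbb Ez_j^2\le1$. Consider $Q$ functions $B$, each an average of $t\le\nu$ terms that depend on disjoint sets of at most $q$ coordinates. Suppose each term is $c$-Lipschitz in each coordinate. Then, for some $C=C(c,q)$,*

$$\mathbb E\max_B(B-\mathbb EB)^+\le C\sqrt{\nu\ln(2Q)}\,/\,t.$$

*If all $|z_j|\le1$, the bound improves to $C\sqrt{\ln(2Q)/t}$.*

*Proof.* The second bound is Hoeffding's maximal inequality. For the first, clip every coordinate to $[-X,X]$. This changes every $B$ by at most $(c/t)\sum_j(|z_j|-X)^+$, whose mean is at most $c\nu/(tX)$. After clipping, each term has variance $O(1)$ and range $O(X)$. Bernstein's maximal inequality then gives the bound $O(\sqrt{t\ln(2Q)}+X\ln(2Q))/t$. Take $X=\sqrt{\nu/\ln(2Q)}$. □

A *label cover* instance is a bipartite graph with left vertex set $U$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. We use the following theorem of Moshkovitz and Raz (2010).

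*For each $s>0$, 3SAT with $N_0$ clauses reduces in polynomial time to biregular label cover of size $N_0^{1+o(1)}$ with constant alphabets. Satisfiable formulas give fully satisfiable instances. Otherwise, no labeling satisfies more than a fraction $s$ of the edges.*

**Lemma 3.** *Consider either the bounded case, in which Assumption 1 holds and $\kappa\in(0,\infty]$ is fixed, or the variance case, in which $\mathcal F=\mathcal F_{\rm mv}$ and $\kappa=\infty$. Suppose there is a $D$-certificate of multiples of hinges with rational parameters. Then a randomized reduction maps formulas to costs (1) with $f(0)=0$ and $W=O(1)$ such that:*

- *for a satisfiable formula, $V_1(f)\ge1$;*
- *otherwise, $V_D(f)\le1-\Delta/4$ with probability $1-o(1)$.*

*The reduction takes polynomial time in the bounded case and time $2^{o(N_0)}$ in the variance case.*

*Proof.* In the bounded case, rescale so that the support lies in $[-1,1]$. Let $c\ge1$ be a Lipschitz constant of all the maps $x\mapsto g_k(Dx)$. Since $g_k(0)=0$, we have $\mathbb Eg_k(Dz)^2\le c^2$. Set

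$$\varepsilon=\Delta/10,\qquad r=\lceil2c/\varepsilon\rceil,\qquad b=Kc^2/\varepsilon^2.$$

Take a label cover instance with $2r^2b^2s\le4^{-r}$. By duplicating labels and taking disjoint copies of the instance, we may assume $|\Sigma|c^2K^{-|\Sigma|}\le\varepsilon^2$ and $|U|\ge N_0$.

*Step 1: Stars.* There are $r$ levels, each with its own factors. Within a level there is one factor $z_{i,u,\chi}$ for each $i\in[r]$, $u\in U$ and $\chi:\Sigma\to[K]$. For $a\in\Sigma$, define

$$R_{i,u,a}(z)=K^{-|\Sigma|}\sum_\chi g_{\chi(a)}(z_{i,u,\chi}).$$

A *star* is an ordered $r$-tuple of edges at a common right vertex, with repetition allowed. Let $u_i$ and $\pi_i$ be the left endpoint and the map of its $i$th edge. Its cost is

$$G(z)=\max\Big\{\frac1r\sum_{i}R_{i,u_i,a_i}(z):\ \pi_1(a_1)=\dots=\pi_r(a_r)\Big\},$$

with $G=0$ if there is no such tuple. Then $G\ge0$ and $G(0)=0$. Expanding the hinges and repeating pieces if necessary, every $G$ is a maximum of exactly $C_0$ affine pieces, for a constant $C_0$. The slope of each piece has $\ell_1$-norm at most $c$.

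*Step 2: Lists.* Fix any product distribution in $\mathcal F^n$, and write $\mu_{i,u,a}=\mathbb ER_{i,u,a}(Dz)$. We claim that each list

$$\mathcal L_{i,u}=\{a:\mu_{i,u,a}>1-\Delta+\varepsilon\}$$

has at most $b$ elements.

Fix $i$ and $u$. Let $\gamma(\chi)\in[0,c]^K$ have entries $\mathbb Eg_k(Dz_{i,u,\chi})$, and let $\bar\mu$ be their average over $k$ and $\chi$. By (3), $\bar\mu\le1-\Delta$. Let $d_a(\chi)\in\mathbb R^K$ have entries $\mathbf 1\{\chi(a)=k\}-1/K$. For uniform $\chi$, the functions $d_a$ are orthogonal and have $L^2$-norm at most one. Moreover, $\langle d_a,\gamma\rangle=\mu_{i,u,a}-\bar\mu$. Bessel's inequality gives $\sum_a(\mu_{i,u,a}-\bar\mu)^2\le Kc^2$, which proves the claim.

Independence gives $\operatorname{Var}R_{i,u,a}(Dz)\le c^2K^{-|\Sigma|}$, and so $\mathbb E\max_a|R_{i,u,a}(Dz)-\mu_{i,u,a}|\le\varepsilon$. Say that a star *agrees* if $\pi_i(\mathcal L_{i,u_i})$ meets $\pi_{i'}(\mathcal L_{i',u_{i'}})$ for some $i\ne i'$. If it does not agree, each tuple in the definition of $G$ contains at most one listed label. Therefore

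$$\mathbb EG(Dz)\le2c\ \text{ always},\qquad \mathbb EG(Dz)\le1-\Delta+3\varepsilon\ \text{ if the star does not agree}. \tag{4}$$

Suppose the formula is unsatisfiable. For any lists of size at most $b$, at most a fraction $r^2b^2s$ of the stars agree. To see this, fix $i\ne i'$. Label each $u$ at random from $\mathcal L_{i,u}$. At each right vertex, choose a random incident edge, with left endpoint $u'$, and project a random element of $\mathcal L_{i',u'}$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $b^{-2}$ times the fraction of stars that agree in positions $i,i'$. It is also at most $s$. Now sum over pairs.

*Step 3: The tree.* Let $A\ge2$ be a large integer constant and $t_0=\lceil\ln|U|\rceil$. For $\ell\in[r]$, put

$$t_\ell=At_{\ell-1}\ \text{ (bounded case)},\qquad t_\ell=\big\lceil A\sqrt{|U|\,t_{\ell-1}}\,\big\rceil\ \text{ (variance case)}.$$

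Then $t_r=O(\ln|U|)$ in the first case and $t_r=O(|U|^{1-2^{-r}}\ln|U|)$ in the second. In both cases $t_r=o(|U|)$, and $t_\ell\ge At_{\ell-1}$ for large instances.

Build a tree with its root at level 1, in which each node at level $\ell\in[r]$ has $C_0^{t_\ell}$ children. Independently at each such node, draw $t_\ell$ stars on the factors of level $\ell$. Each is drawn uniformly among the stars that share no factor with those already drawn at that node. By biregularity, this excludes a fraction at most $rt_\ell/|U|\le1/2$ of all stars.

Let $B_p$ be the average of the star costs at node $p$. It is a maximum of $C_0^{t_\ell}$ affine pieces, which we assign to the edges leaving $p$. Define

$$f(z)=\frac1r\max_{\text{root-to-leaf paths}}\ \sum_{\text{edges of the path}}(\text{piece on the edge})(z).$$

Then $f(0)=0$, $W\le c$ and $m\le C_0^{2t_r}$. This gives the stated running times.

*Step 4: Satisfiable formulas.* Let $a(u)$ be the left labels of a satisfying labeling. Give $z_{i,u,\chi}$ a distribution with $\mathbb Eg_{\chi(a(u))}\ge1$. Every star then has $\mathbb EG(z)\ge1$, so every node has $\mathbb EB_p(z)\ge1$. Follow the path that selects a largest piece at each node. The node reached at level $\ell$ is independent of the factors of that level. Hence $\mathbb Ef(z)\ge1$, and Jensen's inequality gives $V_1(f)\ge1$.

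*Step 5: Few bad nodes.* From now on the formula is unsatisfiable. Given lists of size at most $b$, call a node at level $\ell$ *bad* if more than $t_\ell/r$ of its stars agree. Conditionally on the earlier draws, each star agrees with probability at most $2r^2b^2s\le4^{-r}$. A node is thus bad with probability at most $2^{t_\ell}4^{-t_\ell}=2^{-t_\ell}$.

Level $\ell$ has at most $C_0^{2t_{\ell-1}}$ nodes, which is at most $2^{t_\ell/2}$ for large $A$. The probability that at least $|U|$ of them are bad is therefore at most $2^{-t_\ell|U|/2}$. There are at most $2^{r|\Sigma||U|}$ families of lists at a level, and $t_\ell\to\infty$. With probability $1-o(1)$, every family of lists thus leaves fewer than $|U|$ bad nodes at each level. Fix a tree with this property.

*Step 6: Bounding all paths.* Fix any product distribution in $\mathcal F^n$, together with its lists. Let $\mathcal A_\ell$ be the set of level-$\ell$ pieces that lie on a path from the root to a bad node. Then $|\mathcal A_\ell|\le r|U|$. Each of these pieces has nonpositive mean at $Dz$, because it is affine and is at most $B_p(0)=0$ at the origin.

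Let $Z_\ell$ be the maximum of $(B(Dz)-\mathbb EB(Dz))^+$ over all $B$ that belong to $\mathcal A_\ell$ or are node functions at level $\ell$. The logarithm of the number of these functions is $O(t_{\ell-1})$. In both cases Lemma 2 gives $\mathbb EZ_\ell\le C/\sqrt A$, with $C$ independent of $A$.

Consider any path and its last bad node, if it has one.

- At each earlier level, its piece lies in $\mathcal A_\ell$ and is at most $Z_\ell$.
- At the last bad node, its piece is at most $2c+Z_\ell$.
- At every other level the node is not bad. By (4), the piece is at most $1-\Delta+4\varepsilon+Z_\ell$.

Writing $Z=r^{-1}\sum_\ell Z_\ell$, we obtain

$$f(Dz)\le1-\Delta+4\varepsilon+2c/r+Z\le1-\Delta/2+Z. \tag{5}$$

For $\kappa=\infty$, choose $A$ so large that $\mathbb EZ\le\Delta/4$. For finite $\kappa$ we are in the bounded case, where $f(Dz)\le c$. We may then replace $Z$ in (5) by $Z'=\min\{Z,c\}$. Since $\kappa\ln\mathbb Ee^{Z'/\kappa}\le e^{c/\kappa}\mathbb EZ'$, a large $A$ again suffices. □

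**Proof of Theorem 1.** Part 2 follows from Lemmas 1 and 3, with $\delta$ so small that $\delta W<\Delta/8$.

For part 1, we estimate the middle term in Proposition 1. On the support of $(\mathbb P^\circ)^n$ we have $|f(z)-f(0)|=O(W)$. If $\kappa\ge W$, direct sampling therefore gives error $\delta W$ with $O(\delta^{-2})$ samples.

If $\kappa<W$, we use the estimator of Karp et al. (1989). Put $E_i(z)=e^{(\alpha_i+\beta_i^\top z)/\kappa}$, and let $\mathbb Q$ have density proportional to $\sum_iE_i$. Then

$$\mathbb Ee^{f/\kappa}=\Big(\sum_i\mathbb EE_i\Big)\ \mathbb E_{\mathbb Q}\frac{\max_iE_i}{\sum_iE_i}.$$

Each $\mathbb EE_i$ is an explicit product, which we compute on a logarithmic scale. The distribution $\mathbb Q$ is an explicit mixture of $m$ product distributions, and the ratio lies in $[1/m,1]$. Hence $O(m/\delta^2)$ samples give relative error $O(\delta)$, and thus error at most $\delta\kappa\le\delta W$ in the certainty equivalent. □

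**Proof of Theorem 2.** The inequality $J_1\le\bar J$ is immediate. Give every factor the distribution that attains $D_{\exp}$. Each expectation is a product over the factors, so $\bar J\le J_{D_{\exp}}$.

For hardness we use Theorem 1.1 of Chan (2016). *Let $\mathsf G$ be a finite abelian group, let $q\ge3$, and let $\mathsf C$ be a proper subgroup of $\mathsf G^q$ whose uniform distribution has uniform, pairwise independent coordinates. Consider constraints that each require a shifted $q$-tuple of variables to lie in $\mathsf C$. For every small $\eta>0$, it is NP-hard to distinguish a maximum satisfiable fraction of at least $1-\eta$ from one of at most $|\mathsf C|/|\mathsf G|^q+\eta$.*

Take an exponential certificate from Lemma 1, and identify $[K]$ with the field $\mathbb F_K$. Let $\mathsf C$ be the code that evaluates linear forms on one nonzero point of each line through the origin in $\mathbb F_K^d$. Then $q=(K^d-1)/(K-1)$ and $|\mathsf C|\le Kq$. For arbitrarily large $q$, it is therefore NP-hard to distinguish a satisfiable fraction of at least $1/2$ from one of at most $2qK^{1-q}$. We may assume that each constraint has $q$ distinct variables. Otherwise, merge repetitions and pad with new variables required to equal zero, which leaves the optimum unchanged.

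Create one factor per variable. Create one period for each constraint and each of its accepted tuples $(k_1,\dots,k_q)$, with

$$e^{\ell_t(z)/\kappa}=\prod_{i\in[q]}g_{k_i}(z_{j_i}),$$

where $j_1,\dots,j_q$ are the variables of the constraint. Use equal weights, and reveal these factors in the first period so that consumption is non-anticipative. Up to a known multiplier, $e^{J_D/\kappa}$ is the supremum over $\mathbb P$ of

$$S_D(\mathbb P)=\operatorname*{average}_{\text{constraints}}\ \sum_{\text{accepted tuples}}\ \prod_i\mathbb Eg_{k_i}(Dz_{j_i}).$$

If an assignment satisfies half of the constraints, (3) supplies marginals with $S_1\ge1/2$.

In the other case, fix any $\mathbb P$. By (3), there are probability vectors $p_j$ on $[K]$ with $\mathbb Eg_k(Dz_j)\le K(1-\Delta)p_j(k)$. Assigning the variables independently according to the $p_j$ shows that

$$S_D(\mathbb P)\le K^q(1-\Delta)^q\cdot2qK^{1-q}=2Kq(1-\Delta)^q.$$

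For a large constant $q$, this is less than $e^{-2c}/2$. □

### The algorithms for means and variances

Call a random vector *admissible* if its distribution lies in $\mathcal F_{\rm mv}^n$. Subtract from $f$ a piece that is active at the origin. This shifts every $V_D$ by the same amount, so we may assume

$$f(z)=\max_i\{\beta_i^\top z-\gamma_i\}\ge0,\qquad\gamma_i\ge0,\qquad f(0)=0.$$

Write $V=V_1(f)=\pi(f)$. We may assume that some $\beta_i\ne0$. Let $\rho>0$ be the unique solution of

$$\sum_j\max_i\frac{\beta_{ij}^2}{\gamma_i+\rho}=\rho.$$

**Lemma 4.** *We have $V\ge3\rho/32$.*

*Proof.* Scale so that $\rho=1$. Let $w_j$ be the $j$th summand, attained at $i(j)$, and put $c_j=\gamma_{i(j)}+1$. Let $z_j$ be symmetric, with $|z_j|=2\sqrt{c_j/w_j}$ with probability $w_j/(4c_j)$ and $z_j=0$ otherwise. If $w_j=0$, set $z_j=0$. This vector is admissible, and the jump probabilities sum to at most $1/4$.

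If only $z_j$ jumps and its sign is that of $\beta_{i(j)j}$, then $f(z)\ge2c_j-\gamma_{i(j)}\ge c_j$. These events are disjoint, so

$$V\ge\sum_j\frac34\cdot\frac{w_j}{8c_j}\cdot c_j=\frac3{32}.\qquad\square$$

Divide $f$ by a rational number in $[\rho,2\rho]$, found by bisection. For the rescaled data, define

$$\lambda_i=\sqrt{\gamma_i+1},\qquad a_j=(\beta_{ij}/\lambda_i)_{i\in[m]},\qquad w_j=\|a_j\|^2,\qquad Y=\sum_jz_ja_j.$$

Discard factors with $a_j=0$. We now have

$$\sum_jw_j\le1,\qquad V\ge\tfrac1{22},\qquad f(z)=\varphi(Y),\qquad \varphi(y)=\max_i(\lambda_iy_i-\lambda_i^2+1)^+.$$

Additive errors $O(\varepsilon)$ are therefore relative errors. From here on, $C$ denotes an absolute constant. Real quantities are computed to polynomially many bits, which adds a negligible error.

Put $L=\ln(m+2)$. For independent mean-zero vectors $\xi_j\in\mathbb R^m$, symmetrization and Hoeffding's inequality give

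$$\mathbb E\Big\|\sum_j\xi_j\Big\|^p\le CL^{p/2}\,\mathbb E\Big(\sum_j\|\xi_j\|^2\Big)^{p/2},\qquad p\in\{1,2,4\}. \tag{6}$$

Let $\Lambda\ge\max\{4,L/\varepsilon\}$. Define $\varphi_0$ like $\varphi$, using only the pieces with $\lambda_i\le\Lambda$, and let $h=\varphi-\varphi_0\ge0$. Set

$$F(y)=\frac\varepsilon L\ln\Big(1+\sum_{i:\lambda_i\le\Lambda}e^{L(\lambda_iy_i-\lambda_i^2+1)/\varepsilon}\Big),\qquad \Phi(z)=\mathbb EF(Y)+\sum_j\mathbb Eh(z_ja_j).$$

Here $\Phi(z)$ depends only on the distribution of $z$. The function $F$ is convex, and $0\le F-\varphi_0\le\varepsilon$. Its derivatives are scaled joint cumulants of bounded variables. Those of orders one to five are thus bounded, as multilinear forms in the maximum norm, by $M=C(\Lambda L/\varepsilon)^5$.

**Lemma 5.** *If the $z_j$ are independent with mean zero and variances at most $S$, where $S\ge1$, then*

$$|\mathbb Ef(z)-\Phi(z)|\le\varepsilon+CS^4L^2\Lambda^{-1/2}.$$

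*Proof.* Piece $i$ can be positive only if $\lambda_i\le\|y\|+1$. Hence $h$ vanishes for $\|y\|\le\Lambda-1$, and it is $4R$-Lipschitz on every ball $\|y\|\le R$. It follows that $h(y)\le4\|y\|^2$. Taking $\|v\|\le\|u\|$ without loss of generality, we also get

$$|h(u+v)-h(u)-h(v)|\le12\|u\|\,\|v\|. \tag{7}$$

Let $\xi_j=z_ja_j$ and $T=\sqrt\Lambda$. Put $\mathcal J=\{j:\|\xi_j\|>T\}$ and $Y_0=\sum_{j\notin\mathcal J}\xi_j$. Since $h(\xi_j)=0$ for $j\notin\mathcal J$, repeated use of (7) gives

$$\Big|h(Y)-\sum_jh(\xi_j)\Big|\le h(Y_0)+12\sum_{j\in\mathcal J}\|\xi_j\|\Big(\|Y_0\|+\sum_{k\in\mathcal J\setminus\{j\}}\|\xi_k\|\Big).$$

We have $\mathbb E\sum_{j\in\mathcal J}\|\xi_j\|\le S/T$. This also bounds the sum of the norms of the means of the truncated summands. On the event $j\in\mathcal J$, the bracket depends only on the other factors, and by (6) its mean is at most $CS\sqrt L$. The last term therefore has mean at most $CS^2\sqrt L/T$.

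Applying (6) to the centered truncated summands gives $\mathbb E\|Y_0\|^4\le CL^2S^4T^2$. Hence

$$\mathbb Eh(Y_0)\le\frac{4\,\mathbb E\|Y_0\|^4}{(\Lambda-1)^2}\le\frac{CL^2S^4}{\Lambda}.$$

Adding the error between $F$ and $\varphi_0$ completes the proof. □

Put $\tau=\varepsilon/M$ and $S=32\log_2(1/\tau)+65$. Since $S=O(\ln\Lambda)$, we can take $\Lambda$ to be a fixed power of $L/\varepsilon$ such that the error in Lemma 5 is at most $2\varepsilon$ and $12\sqrt S/(\Lambda-1)\le\varepsilon$. Then $M=(L/\varepsilon)^{O(1)}$ and $S=O(\ln(L/\varepsilon))$.

By (6), $\operatorname{Var}F(Y)\le CM^2SL$. For explicit finite marginals, $\Phi$ can thus be estimated within $\varepsilon$ by polynomially many samples, with the second term computed directly.

**Lemma 6.** *There is an explicit grid $\Gamma\subset\mathbb Q$ of size polynomial in $N/\varepsilon$ that supports the marginals of an admissible $z$ with $\mathbb Ef(z)\ge(1-\varepsilon)V-2\varepsilon$.*

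*Proof.* Start within $\varepsilon$ of the supremum. Clip each factor to $[-X,X]$ and recenter it. This preserves admissibility and moves the factor by at most $2/X$ in mean. With $X=1+2n\max_{i,j}|\beta_{ij}|/\varepsilon$, the loss is at most $\varepsilon$.

Choose $\Gamma\ni0$ to span $[-X-1,X+1]$, with the cell containing any $x$ no longer than $\sqrt{\varepsilon/n}\,\max\{1,|x|\}$. Round each factor to the endpoints of its cell, preserving its conditional mean. This does not decrease $\mathbb Ef$, and it leaves second moments at most $1+\varepsilon/n$.

Finally, set each factor to zero independently with probability $\varepsilon/n$. This restores admissibility. Since $f\ge0$, it retains at least a fraction $1-\varepsilon$ of the value. □

**Proof of Theorem 3.** Let $\varepsilon$ be a small absolute constant. For factor $j$, put

$$x_0=\max\{1,\tau/\sqrt{w_j}\},\qquad x_1=1/(\tau\sqrt{w_j}).$$

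For each integer $k$ with $x_0/2<2^k\le4x_1$, let $X_k$ be symmetric on $\{0,\pm2^k\}$ with variance one. Let $u_j=4\sum_kX_k$. Let $v_j$ maximize $\mathbb Eh(v_ja_j)$ over the distributions in $\mathcal F_{\rm mv}$ supported on $\Gamma$; this is a linear program. Take all these variables independent and set $z_j^*=u_j+v_j$. Since $x_1/x_0\le\tau^{-2}$, we have $\operatorname{Var}z_j^*\le S$.

Let $z$ be admissible and supported on the grid. For fixed $y$, put $q(x)=F(y+xa_j)$. We claim that

$$\mathbb Eq(z_j)\le\mathbb Eq(u_j)+2\varepsilon w_j. \tag{8}$$

We split the integral in (2) into three ranges. Note that $\mathbb Ee_s(z_j)\le\min\{1/2,1/(4|s|)\}$, and that $u_j$ dominates both $4X_k$ and $X_k$ in the convex order.

- If $x_0\le|s|\le x_1$, choose $k$ with $2|s|\le2^k<4|s|$. Then $\mathbb Ee_s(4X_k)\ge2^{-k}\ge\mathbb Ee_s(z_j)$, so nothing is lost.
- If $|s|>x_1$, use $\int q''\le2M\sqrt{w_j}$. The loss is at most $2M\sqrt{w_j}/(4x_1)\le\varepsilon w_j$.
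- If $|s|<x_0$ and $x_0=1$, then $\mathbb Ee_s(4X_0)\ge1/2$, and nothing is lost. If $x_0>1$, some $X_k$ is supported in $[-x_0,x_0]$. The integral of $\mathbb Ee_s(u_j)$ over this interval is then at least $1/2$, while that of $\mathbb Ee_s(z_j)$ is at most $1/2$. On the interval, $q''\ge0$ varies by at most $2x_0Mw_j^{3/2}=2\varepsilon w_j$. The loss is at most $\varepsilon w_j$.

This proves (8). Replacing the factors one at a time and then using Jensen's inequality gives

$$\mathbb EF\Big(\sum_jz_ja_j\Big)\le\mathbb EF\Big(\sum_jz_j^*a_j\Big)+2\varepsilon.$$

By (7) and $h\ge0$, we have $h(u+v)\ge h(v)-12\|u\|\|v\|\mathbf 1\{\|v\|>\Lambda-1\}$. Consequently,

$$\mathbb Eh(z_j^*a_j)\ge\mathbb Eh(v_ja_j)-\varepsilon w_j\ge\mathbb Eh(z_ja_j)-\varepsilon w_j.$$

Thus $\Phi(z^*)\ge\Phi(z)-3\varepsilon$. Lemmas 5 and 6 now give $\mathbb Ef(z^*)\ge3V/4$ for small $\varepsilon$.

Estimating $\Phi(z^*)$ yields $\hat v$ with $|\hat v-\mathbb Ef(z^*)|\le3\varepsilon\le V/4$. Since $f$ is convex and $f(0)=0$,

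$$V\le2\hat v\le3\,\mathbb Ef(z^*)\le\mathbb Ef(3z^*)\le V_{3\sqrt S}(f).$$

Finally, $S=O(\log\log m)$, and each $z_j^*$ has at most $3^S|\Gamma|$ atoms. The running time is therefore polynomial. □

**Lemma 7.** *There is an explicit set $\mathcal N\subset\mathbb R^m$ of size $(2n+1)^{(L/\varepsilon)^{O(1)}}$ with the following property. For every admissible $z$, there is a random point $Y'\in\mathcal N$ such that*

$$|\mathbb E\psi(Y)-\mathbb E\psi(Y')|\le4\varepsilon$$

*whenever $\psi$ and its first three derivatives are bounded by $M$.*

*Proof.* Write $z_ja_j=\zeta_jb_j$ with $b_j=a_j/\|a_j\|$, so that $\sum_j\mathbb E\zeta_j^2\le1$. Condition on $\mathcal J=\{j:|\zeta_j|>\tau\}$ and on the values $\zeta_j$ for $j\in\mathcal J$. The other variables remain independent, with conditional means $\mu_j$ and variances $s_j\le\tau^2$.

Replace each of them by $\mu_j+\zeta_j'$, where $\zeta_j'$ is symmetric on $\{0,\pm\tau\}$ with variance $s_j$. By Taylor's formula, each replacement changes the conditional mean of $\psi$ by at most $M\tau s_j$. Since $\mathbb E\sum_{j\notin\mathcal J}s_j\le1$, the total change is at most $\varepsilon$.

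Each of the sums

$$\sum_{j\in\mathcal J}|\zeta_j|,\qquad\sum_{j\notin\mathcal J}|\mu_j|,\qquad\sum_{j\notin\mathcal J}|\zeta_j'|$$

has mean at most $1/\tau$. For the second sum this uses $\mathbb E\zeta_j=0$. Except with probability at most $\tau$, the new vector therefore lies in $3\tau^{-2}\operatorname{conv}\{0,\pm b_j\}$. On the exceptional event replace it by zero, at a cost of at most $2\varepsilon$.

Sampling vertices and applying Hoeffding's inequality shows that each point of this polytope is within $\tau$ of an average of $k=O(L\tau^{-6})$ of the points $0,\pm3\tau^{-2}b_j$. Let $\mathcal N$ consist of all such averages. Rounding to $\mathcal N$ costs at most $M\tau=\varepsilon$. □

**Proof of Theorem 4.** Partition the factors into at most $2/\tau+1$ groups $B$, each of which is a singleton or has $w(B):=\sum_{j\in B}w_j\le\tau$. For $x\in\Gamma\setminus\{0\}$, define

$$\psi_{j,x}(y)=\frac{F(y+xa_j)-F(y)-x\nabla F(y)^\top a_j}{x^2w_j},$$

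and let $\psi_{j,0}=0$. By Taylor's formula, these functions and their first three derivatives are bounded by $M$. If $z_j$ has an admissible distribution $p_j$ on $\Gamma$, then

$$\Psi_j(y):=\mathbb EF(y+z_ja_j)-F(y)=w_j\sum_xp_j(x)x^2\psi_{j,x}(y).$$

In particular, the second derivative of $\Psi_j$ is bounded by $Mw_j$. Adding an independent term $z_ka_k$ to its argument changes its mean by at most $Mw_jw_k$. Adding the factors of a group one at a time therefore gives

$$\Big|\mathbb EF\Big(y+\sum_{j\in B}z_ja_j\Big)-F(y)-\sum_{j\in B}\Psi_j(y)\Big|\le\varepsilon\,w(B). \tag{9}$$

Indeed, the left side is zero for a singleton, and is at most $Mw(B)^2$ otherwise.

*The algorithm.* Let $R=\lceil CM^2\varepsilon^{-2}\ln(4n|\Gamma|)\rceil$. Enumerate all ways to assign a tuple $(y_1,\dots,y_R)\in\mathcal N^R$ to each group. For each assignment and each $j$, use the tuple of its group to solve the linear program

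$$\max_{p}\ \sum_{x\in\Gamma}p(x)\Big[\frac{w_jx^2}{R}\sum_{k\in[R]}\psi_{j,x}(y_k)+h(xa_j)\Big] \tag{10}$$

over distributions $p$ on $\Gamma$ with mean zero and second moment at most one. Each assignment gives an admissible product distribution. Estimate $\Phi$ within $\varepsilon$ for all these candidates, using medians of repeated estimates to make the total failure probability at most $\varepsilon$. Return the candidate with the largest estimate, together with that estimate.

There are at most $|\mathcal N|^{R(2/\tau+1)}$ candidates, which gives the stated running time.

*Some candidate is nearly optimal.* Start from the distribution in Lemma 6, and replace its marginals one group at a time. When group $B$ is reached, let $Y_{-B}$ be the sum of $z_ja_j$ outside $B$ under the current marginals. Lemma 7 and Hoeffding's inequality give a tuple in $\mathcal N^R$ with

$$\Big|\frac1R\sum_k\psi_{j,x}(y_k)-\mathbb E\psi_{j,x}(Y_{-B})\Big|\le5\varepsilon\qquad\forall j,\ \forall x\in\Gamma.$$

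Regard $\Phi$ as a function of the marginals in $B$. By (9), it differs by at most $6\varepsilon w(B)$ from a constant plus the sum of their objectives in (10). Replacing these marginals by the solutions of (10) thus lowers $\Phi$ by at most $12\varepsilon w(B)$.

After the last group we have one of the enumerated candidates, and the total loss is at most $12\varepsilon$. By Lemmas 5 and 6, the returned distribution has value at least $(1-\varepsilon)V-O(\varepsilon)$, and the returned number is within $3\varepsilon$ of that value. Since $V\ge1/22$, dividing $\varepsilon$ by an absolute constant completes the proof. □

**Proof of Corollary 1.** At iterate $x_k$, obtain $\mathbb P_k$ from Theorem 4, draw $z_k\sim\mathbb P_k$, and take a projected subgradient step on $f(\cdot,z_k)$. Every admissible distribution has $\mathbb Ef(x_k,z)\ge f(x_k,0)\ge0$. Hence

$$\mathbb E[f(x_k,z_k)\mid x_k]\ge(1-\varepsilon/2)^2\,V_1(f(x_k,\cdot)).$$

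Let $x^*$ be optimal, and run $T=\lceil(dG/\delta)^2\rceil$ steps of size $d/(G\sqrt T)$. The regret inequality for projected subgradient descent (Zinkevich 2003) gives

$$\frac1T\sum_k\mathbb Ef(x_k,z_k)\le\frac1T\sum_k\mathbb Ef(x^*,z_k)+\frac{dG}{\sqrt T}\le V_1(f(x^*,\cdot))+\delta.$$

Take $\bar x$ to be the average iterate and use convexity. □

**Proof of Theorem 5.** For $k\in[K]$, let

$$s_k=\tfrac12(2^k-2^{-k}),\qquad g_k(x)=2^{k+1}(x-s_k)^+.$$

The mean-zero distribution on $\{-2^{-k},2^k\}$ has variance one and $\mathbb Eg_k=1$. Since $s_k\ge2^{k-2}$, summing a geometric series gives $\sum_kg_k(x)\le16x^2$. For $K\ge32D^2$, these functions therefore form a $D$-certificate with $\Delta=1/2$.

Lemma 3 produces, in time $2^{o(N_0)}$, a cost with $V_1\ge1$ if the formula is satisfiable, and with $V_D\le7/8$ with high probability otherwise. A polynomial-time algorithm for the stated task would thus decide 3SAT in randomized time $2^{o(N_0)}$.

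Finally, convexity and $f(0)=0$ give $V_D\ge DV_1$. The premium is therefore at least one in the first case and less than $1/D$ in the second. Since $D$ is arbitrary, no constant ratio is attainable. □
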